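\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A Short Consistency Proof for Estimating\\ Share-Induced Engagement with Flywheel Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a platform tests a sharing feature, content passes back and forth between the experimental groups. Cheng, Li, Wang and Si proposed an estimator of the global treatment effect that corrects for these cascades, and proved it consistent in a Hawkes model. We give a shorter proof of their theorem that uses only laws of large numbers for independent variables. The estimated resharing rate is exactly the average of an initial segment of an i.i.d.\ sequence, so it is enough that the length of this segment diverges. A maximal matching in the graph of direct shares shows that it does. The argument needs no martingale, no concentration bound for a quadratic form and no flow-balance identity, and it dispenses with one of the original hypotheses. Separately, we give a short proof of their central limit theorem for A/A tests.
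\end{abstract}

\section{Introduction}
\label{sec:intro}

A user who receives shared content may share it again, so a feature that encourages sharing has effects that compound over many rounds. In an A/B test these rounds mix treated, control and holdout users. A difference in group means therefore need not measure what a full launch would achieve.

Cheng, Li, Wang and Si~\cite{cheng} call this the \textbf{flywheel effect}. In each group they estimate the rate $\mu$ of direct sharing and the rate $q$ of resharing, and then form $\mu/(1-q)$. Their main theorem states that the resulting estimator of the global treatment effect (GTE) is consistent.

The difficulty lies in the estimate $\widehat q=G/F$. Here $F$ counts the share-induced views in a group and $G$ counts the views that these trigger. Both depend on the whole network. The proof in~\cite{cheng} bounds $G-qF$ by a martingale argument and a bound on the total cascade size. It also shows that $F$ is at least of order $n$, which takes three concentration estimates: one for the discoveries, one for a quadratic form in the assignments, and one for the Poisson offspring. All of these estimates can be avoided. This note contributes the following.

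\textbf{1. A simpler proof of consistency.} We construct the experiment so that $\widehat q=(\xi_1+\dots+\xi_F)/F$ with i.i.d.\ $\xi_r$. Such an average is close to $q$ at all large indices simultaneously. Hence we need only $F\to\infty$, at any speed, and the dependence between $F$ and the $\xi_r$ is irrelevant. This weaker fact has a counting proof. There are many direct shares between disjoint pairs of users, and disjoint pairs fall into a group independently. The only variance computed from the network is that of a single user's degree.

\textbf{2. Fewer hypotheses.} The proof does not use the receiver-side bound on resharing assumed in~\cite{cheng}. It also allows holdout users arbitrary sharing strengths, as long as the cascades are finite.

\textbf{3. A short proof for A/A tests.} We derive the second theorem of~\cite{cheng} from Lyapunov's central limit theorem in place of a finite-population one. We also prove the fourth-moment bound for which~\cite{cheng} appeals to branching process theory. The consistency proof does not rely on this part.

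Section~\ref{sec:literature} discusses earlier work and Section~\ref{sec:model} recalls the model. Sections~\ref{sec:AB} and~\ref{sec:inference} state the two theorems, and Appendix~\ref{sec:proofs} proves them.

\section{Literature Review}
\label{sec:literature}

We describe related estimators and the origins of the tools used below.

\noindent\textbf{Experiments on Sharing.}
The model, the estimator and both theorems are due to~\cite{cheng}, which contains the only earlier proofs we know. From its consistency proof we keep the separate treatment of $\mu$ and $q$, the use of Chebyshev's inequality for $\mu$, and the remark that direct shares within a group count towards $F$. From its A/A proof we keep the linearization. Geometric corrections appear earlier, in different models, in Saint-Jacques et al.~\cite{saintjacques} for messaging and in Jeunen~\cite{jeunen} for chains of shares.

\noindent\textbf{Averages with a Random Index.}
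Reading adaptively collected observations from an i.i.d.\ list drawn in advance is a classical device. Billingsley~\cite{billingsley} uses it for the transitions of a Markov chain, and it is the stack-of-rewards model for bandits~\cite{lattimore}. Melfi and Page~\cite{melfi} use the same principle to reduce consistency under adaptive allocation to divergence of the sample sizes. That the endpoints of a maximal matching meet every edge is a textbook fact. What we add is that these two ideas together handle the interference in the sharing model.

\noindent\textbf{Moments and Normal Approximation.}
Exponential moment bounds for multivariate Hawkes processes are developed by Hansen et al.~\cite{hansen} and Leblanc~\cite{leblanc}. The A/A theorem needs only an easy bound of this kind, which we prove directly. Passing from a sample mean to a centered sum of independent Bernoulli terms goes back to H\'ajek~\cite{hajek}.

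\section{A Framework of Content Sharing}
\label{sec:model}

\subsection{Branching Process for Sharing}

There are $n$ users and $m$ contents. As in the proofs of~\cite{cheng}, we work with the cluster form of the Hawkes process~\cite{hawkes}, which attributes each share-induced view to a parent. Only total counts enter the theorems, so we omit the event times.

User $i$ discovers content $k$ a total of $N_{ik}$ times, where the $N_{ik}\sim\mathrm{Poisson}(w_{ik})$ are independent. These views form generation $0$. Each view of content $k$ by user $i$ has, independently for each $j$ and independently of other views, a $\mathrm{Poisson}(d^v_{ijk})$ number of \emph{children}. These are views of $k$ by user $j$ in the next generation. Here $v=d$ if the parent is a discovery and $v=s$ otherwise. The social graph has no loops, so $d^v_{iik}=0$. Views in generations $1,2,\dots$ are \emph{share-induced}, and those in generation $1$ are \emph{direct shares}.

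All limits are as $n\to\infty$. The number $m$, the means $w_{ik}$ and the strengths $d^v_{ijk}$ may depend on $n$.

\subsection{The Impact of Sharing and Global Treatment Effect}

The following are the conditions of~\cite{cheng}, written in terms of counts.

\begin{assumption}
\label{assum:bounded}
There are constants $B<\infty$, $\bar c\in(0,1)$ and $\underline c>0$ such that, for every $n$ and all values of the free indices,
\begin{enumerate}
\item[(1)] $\sum_k w_{ik}\le B$ and $\sum_{i,k}w_{ik}d^d_{ijk}\le B$;
\item[(2)] $\sum_j\max\{d^d_{ijk},d^s_{ijk}\}\le\bar c$ and $\sum_i\max_k d^s_{ijk}\le\bar c$;
\item[(3)] $\mu:=n^{-1}\sum_{i,j,k}w_{ik}d^d_{ijk}\ge\underline c$.
\end{enumerate}
\end{assumption}

Treatment and control have strengths $d^{v,T}_{ijk}$ and $d^{v,C}_{ijk}$, and the same $w_{ik}$. For $a\in\{T,C\}$, let $\IS^a$ be the expected number of share-induced views, divided by $n$, when every user has the strengths of $a$. The target is $\GTE=\IS^T-\IS^C$.

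\section{A/B Tests and Estimators}
\label{sec:AB}

\subsection{Bernoulli Experiment}

Fix $\pi\in(0,1]$ and $p\in(0,1)$. Independently of the others, user $i$ is exposed ($V_i=1$) with probability $\pi$. An exposed user joins the treatment group ($Z_i=1$) with probability $p$ and the control group otherwise. The group sizes are $n_T$ and $n_C$. A sender $i$ in group $a$ uses the strengths $d^{v,a}_{ijk}$.

Holdout users have $V_i=Z_i=0$. They may have any strengths for which the total number of views is almost surely finite, so that the counts below are defined. This is automatic if they behave as controls, or more generally if they obey the first bound in Assumption~\ref{assum:bounded}(2), since the mean generation sizes then decay geometrically.

\subsection{Estimation}

Let $W_i^s$ be the number of share-induced views by user $i$, and let $Y_i^s$ be the number of children of those views. Let $Y_i^d$ be the number of children of the discoveries of $i$. Write $\widehat Y^d_a,\widehat Y^s_a,\widehat W^s_a$ for the averages over group $a$. The estimator of~\cite{cheng} is
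\[
\widehat{\GTE}=\frac{\widehat Y^d_T}{1-\widehat q^{\,T}}-\frac{\widehat Y^d_C}{1-\widehat q^{\,C}},
\qquad
\widehat q^{\,a}=\frac{\widehat Y^s_a}{\widehat W^s_a}.
\]
A ratio with zero denominator is set to $0$.

\subsection{Consistency of the Estimator}

\begin{assumption}[Homogeneous resharing]
\label{assum:homogeneity}
For each $a\in\{T,C\}$, the sum $q^a=\sum_j d^{s,a}_{ijk}$ does not depend on $(i,k)$. It may depend on $n$.
\end{assumption}

\begin{theorem}[Consistency; Theorem 1 of~\cite{cheng}]
\label{thm:consistency}
If the treatment strengths and the control strengths each satisfy Assumption~\ref{assum:bounded}, and Assumption~\ref{assum:homogeneity} holds, then
\[
\widehat{\GTE}-\GTE\pto0.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. It never uses the second bound in Assumption~\ref{assum:bounded}(2), so the theorem holds without that bound.

\section{Inference Procedure}
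\label{sec:inference}

\paragraph{A/A tests.}
In an A/A test the strengths do not depend on $(V_i,Z_i)$. The vectors $U_i=(Y_i^d,Y_i^s,W_i^s)^\top$ are then jointly independent of exposure and assignment, as in the proof in~\cite{cheng}.

Let $\widehat U_a$ and $\widehat\Sigma_a$ be the sample mean and sample covariance matrix of the $U_i$ in group $a$. Let $\bar U_V$ and $\Sigma_V$ be those of the $n_V=n_T+n_C$ exposed users. Each covariance is normalized by the sample size minus one. With $g(x)=x_1/(1-x_2/x_3)$ we have $\widehat{\GTE}=g(\widehat U_T)-g(\widehat U_C)$. Put $\gamma=\nabla g(\bar U_V)$ and
\[
\se^2=\frac{n_V}{n_Tn_C}\,\gamma^\top\Sigma_V\gamma,
\qquad
\widehat{\se}^{\,2}=\sum_{a\in\{T,C\}}\frac1{n_a}\nabla g(\widehat U_a)^\top\widehat\Sigma_a\nabla g(\widehat U_a).
\]

\begin{theorem}[Normality in A/A tests; Theorem 2 of~\cite{cheng}]
\label{thm:aa}
In an A/A test satisfying Assumption~\ref{assum:bounded} and $\liminf_n\sqrt n\,\se>0$ almost surely,
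\[
\widehat{\GTE}/\se\dto\mathcal N(0,1),\qquad
\widehat{\se}/\se\pto1,\qquad
\widehat{\GTE}/\widehat{\se}\dto\mathcal N(0,1).
\]
\end{theorem}

This proof is also in Appendix~\ref{sec:proofs}.

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
We draw the direct shares as a graph, use a matching to show that each group receives many views, and read the offspring of those views from an i.i.d.\ list.

Fix $a\in\{T,C\}$ and let $d^v_{ijk}$, $\mu$ and $q$ refer to $a$. When everyone has these strengths, generation $\ell\ge1$ has mean size $n\mu q^{\ell-1}$, so $\IS^a=\mu/(1-q)$. Since $\mu\le B$ and $q\le\bar c<1$, it suffices to prove
\[
\widehat Y^d_a-\mu\pto0
\qquad\text{and}\qquad
\widehat q^{\,a}-q\pto0.
\]
These claims depend only on the law of the experiment, so we may construct it as we like. Let $A_i$ indicate that user $i$ is a member of group $a$. The $A_i$ are i.i.d.\ with a fixed mean $\alpha>0$.

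\medskip
\noindent\emph{Step 1: the direct shares.}
Independently of the assignment, draw all discoveries and their children as if every user were a member. Record each child as an edge from sender to receiver. This gives a directed multigraph $\Gamma$ without loops. In the experiment, members keep their outgoing edges as their direct shares, while the other users redraw theirs with their own strengths.

Let $X_u$ be the out-degree and $D_u$ the total degree of user $u$ in $\Gamma$. Assumption~\ref{assum:bounded} gives $\E D_u\le\bar cB+B\le2B$. Given the discoveries, $D_u$ is Poisson with mean $\sum_{i,k}N_{ik}b_{ik}$, where $b_{uk}=\sum_jd^d_{ujk}$ and $b_{ik}=d^d_{iuk}$ for $i\ne u$. All $b_{ik}\le1$, so $\operatorname{Var}D_u=\sum_{i,k}w_{ik}(b_{ik}+b_{ik}^2)\le2\,\E D_u$. Hence
\begin{equation}
\label{eq:degree}
\E X_u^2\le\E D_u^2\le4B^2+4B.
\end{equation}
The pairs $(A_u,X_u)$ are independent across users, so Chebyshev's inequality gives
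\begin{equation}
\label{eq:lln}
\frac1n\sum_uX_u=\mu+o_p(1),\qquad
\frac1n\sum_uA_uX_u=\alpha\mu+o_p(1),\qquad
\frac1n\sum_uA_u=\alpha+o_p(1).
\end{equation}
The ratio of the last two averages is $\widehat Y^d_a$. This proves the first claim.

\medskip
\noindent\emph{Step 2: the group receives many views.}
Looking only at $\Gamma$, choose a maximal set of vertex-disjoint edges, and let $M$ be its size. By maximality every edge meets one of the $2M$ endpoints, so
\[
\sum_uX_u\le2M\max_uD_u .
\]
The left side is at least $\underline c\,n+o_p(n)$ by~\eqref{eq:lln}, while $\max_uD_u\le(\sum_uD_u^2)^{1/2}=O_p(\sqrt n)$ by~\eqref{eq:degree}. Thus $M\pto\infty$. Given $\Gamma$, the number of chosen edges with both ends in the group is $\mathrm{Binomial}(M,\alpha^2)$. Each such edge is kept in the experiment and is a share-induced view by a member. Therefore
\[
F:=\sum_iA_iW_i^s\pto\infty .
\]

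\medskip
\noindent\emph{Step 3: the resharing rate is an i.i.d.\ average.}
Draw i.i.d.\ $\mathrm{Poisson}(q)$ variables $\xi_1,\xi_2,\dots$, independently of everything so far. Process the share-induced views one at a time, generation by generation. A view by a nonmember gets its children from fresh randomness. A view of content $k$ by a member $i$ takes the next unused $\xi_r$ as its number of children, and each child goes independently to user $j$ with probability $d^s_{ijk}/q$. (If $q=0$ there are no children to place.) Given the draws already used, the next unused $\xi_r$ is still $\mathrm{Poisson}(q)$. So by Assumption~\ref{assum:homogeneity} and Poisson splitting, this construction has the correct law.

The members use exactly $\xi_1,\dots,\xi_F$. Hence $\widehat q^{\,a}=\bar\xi_F$ when $F\ge1$, where $\bar\xi_r=(\xi_1+\dots+\xi_r)/r$. The fourth central moment of $\mathrm{Poisson}(rq)$ is $rq+3(rq)^2\le4r^2$. For $\varepsilon>0$ and any integer $R\ge1$, a union bound and Markov's inequality give
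\[
\Pp(|\widehat q^{\,a}-q|>\varepsilon)
\le\Pp(F\le R)+\sum_{r>R}\Pp(|\bar\xi_r-q|>\varepsilon)
\le\Pp(F\le R)+\sum_{r>R}\frac{4}{\varepsilon^4r^2}.
\]
Letting $n\to\infty$ and then $R\to\infty$ proves the second claim.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:aa}]
We bound the moments of $U_i$ one generation at a time, linearize $g$, and write the linear term as a sum of conditionally independent variables.

\medskip
\noindent\emph{Step 1: fourth moments.}
Choose $\theta\in(0,\log2]$ so small that $\beta=(e^\theta-1)/\theta$ satisfies $\rho:=\beta\bar c<1$. Put $\psi(x)=e^{\theta x}-1$. Suppose that $P$ is conditionally Poisson with mean at most $\sum_ic_iL_i$, where $L_i\ge0$ are random and the constants $c_i\ge0$ sum to at most $\bar c$. The Poisson generating function, the convexity of $\psi$ and $\psi(0)=0$ give
\begin{equation}
\label{eq:contract}
\E\psi(P)\le\E\psi\Bigl(\sum_i\beta c_iL_i\Bigr)\le\rho\max_i\E\psi(L_i).
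\end{equation}

Let $W_{j,\ell}$ count the views by $j$ in generation $\ell$, and let $Y_{j,\ell}$ count their children. We have $e^\theta-1\le1$, and $e^x-1\le2x$ on $[0,1]$. So Assumption~\ref{assum:bounded}(1) gives $\E e^{\theta W_{j,0}}\le e^B$ and
\[
\E e^{\theta W_{j,1}}\le\E\exp\Bigl(\sum_{i,k}N_{ik}d^d_{ijk}\Bigr)
=\exp\Bigl(\sum_{i,k}w_{ik}(e^{d^d_{ijk}}-1)\Bigr)\le e^{2B}.
\]
Given generation $\ell$, the count $Y_{j,\ell}$ is Poisson with mean at most $\bar c\,W_{j,\ell}$. For $\ell\ge1$, the count $W_{j,\ell+1}$ is Poisson with mean at most $\sum_i(\max_kd^s_{ijk})W_{i,\ell}$. By Assumption~\ref{assum:bounded}(2), inequality~\eqref{eq:contract} and induction, both $\E\psi(W_{j,\ell})$ and $\E\psi(Y_{j,\ell})$ are at most $e^{2B}\rho^{\ell-1}$ for all $\ell\ge0$. Now $x^4\le24\,\theta^{-4}\psi(x)$ for $x\ge0$, and $\|U_j\|\le\sum_\ell(W_{j,\ell}+Y_{j,\ell})$. Minkowski's inequality therefore bounds $\E\|U_j\|^4$ uniformly in $j$ and $n$.

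\medskip
\noindent\emph{Step 2: linearization.}
Let $A_i$ indicate the treatment group, the control group or the exposed users, and let $\alpha=\E A_i$. For a monomial $f$ of degree at most two, the variables $(A_i-\alpha)f(U_i)$ are centered and uncorrelated, with bounded variances. Their average is thus $O_p(n^{-1/2})$. It follows that $\widehat U_T$, $\widehat U_C$ and $\bar U_V$ all equal $n^{-1}\sum_iU_i+O_p(n^{-1/2})$, that $\widehat\Sigma_a=\Sigma_V+o_p(1)$, and that all these quantities are $O_p(1)$.

Every share-induced view has one parent, so $n^{-1}\sum_i(W_i^s-Y_i^s)=n^{-1}\sum_iY_i^d$. This is $\mu+o_p(1)$ because the $Y_i^d$ are independent with bounded variances. With probability tending to one, the three sample means therefore lie in the closed convex set $\{x\ge0:x_3-x_2\ge\underline c/2\}$, on which $g(x)=x_1x_3/(x_3-x_2)$ is smooth. Taylor's formula at $\bar U_V$ gives
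\begin{equation}
\label{eq:linear}
\widehat{\GTE}=\gamma^\top(\widehat U_T-\widehat U_C)+O_p(1/n),
\qquad
n\,\widehat{\se}^{\,2}=n\,\se^2+o_p(1).
\end{equation}
By hypothesis $1/(n\,\se^2)=O_p(1)$. So $\widehat{\se}/\se\pto1$, and the first remainder in~\eqref{eq:linear} is $o_p(\se)$.

\medskip
\noindent\emph{Step 3: the linear term.}
Put $h_i=V_i\,\gamma^\top(U_i-\bar U_V)$. Then $\sum_ih_i=0$ and $\sum_ih_i^2=(n_V-1)\gamma^\top\Sigma_V\gamma$, which gives the identity
\begin{equation}
\label{eq:identity}
\frac{\gamma^\top(\widehat U_T-\widehat U_C)}{\se}
=\sqrt{\frac{p(1-p)\,n_V(n_V-1)}{n_Tn_C}}\;\cdot\;
\frac{\sum_i(Z_i-p)h_i}{\sqrt{p(1-p)\sum_ih_i^2}}.
\end{equation}
The first factor tends to $1$ in probability. Given all the $V_i$ and $U_i$, the $h_i$ are constants and the $Z_i$ of exposed users are i.i.d.\ $\mathrm{Bernoulli}(p)$. Steps 1 and 2 give $\sum_ih_i^4=O_p(n)$, and the hypothesis on $\se$ gives $n/\sum_ih_i^2=O_p(1)$. Hence $\sum_ih_i^4/(\sum_ih_i^2)^2\pto0$. By Lyapunov's theorem, the conditional distribution function of the second factor converges in probability to the standard normal one. Bounded convergence removes the conditioning. Equations~\eqref{eq:linear} and~\eqref{eq:identity} and Slutsky's theorem complete the proof.
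\end{proof}

\end{document}
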